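# A Cube-Root Law for the Duration of Spectrum Leases with Strategic Bidders and Small Takeover Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—How long should an exclusive spectrum lease last when operators anticipate future auctions? We consider $N$ operators with independent, heterogeneous Gaussian autoregressive revenues. They observe one another's current revenue and pay a sunk cost $\lambda$ whenever they take over a channel. Every $T$ units of time, $M<N$ channels are sold in a Vickrey–Clarke–Groves auction in which operators bid on the set of winners. A planner would lose nothing from short leases, but we prove that the market does. If $N=M+1$, the equilibrium maximizes a distorted welfare in which each lease counts $N$ times as much as the previous one. In a duopoly, letting $T\to0$ eliminates the entire net gain from reallocation, whatever fixed renewal credit the incumbent receives. For every $N>M$, we determine the optimal lease duration and its welfare loss to leading order as $\lambda\to0$. Both are of order $\lambda^{2/3}$, with constants given by a one-dimensional minimization, and no allocation rule has a loss of smaller order. Optimality is over all durations in a duopoly, and over all durations above $\lambda^{1-\varepsilon}$ otherwise.

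**Index Terms**—Spectrum auctions, lease duration, sunk costs, sequential auctions, hysteresis, Stackelberg game.

## I. Introduction

Short spectrum leases let channels follow demand, while long leases protect investment. Saha, Abouzeid, Khan and Matinmikko-Blue [1] turned this tradeoff into an optimization problem. Their operators have autoregressive revenues and bid as if each auction were the last. The case for long leases enters through an exogenous revenue threshold that each lease must meet. They left open the inclusion of reallocation costs and of prices set by second price auctions.

Adding these two features changes the question. If an operator pays its own cost of taking over a channel, one would expect it to take over only when this is worthwhile. Frequent auctions would then be harmless, and the regulator would have no duration to optimize. We show that this expectation is false, and we derive the optimal duration from equilibrium bidding.

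Our model has three ingredients. *First*, revenues follow the continuous-time version of the process in [1], and their current values are known to the operators. *Second*, a takeover costs the new holder $\lambda$. *Third*, each lease is sold in a truthful auction, and operators account for its effect on later auctions. The winner of a lease affects the prices paid in the next one. Operators gain by lowering those prices, although society does not, and this distortion compounds from one lease to the next.

Several lines of work are related. MacKay [2] studies contract duration when each new contract carries a transaction cost. Here an auction is free and only a change of holder is costly. Lewis and Yildirim [3] and Cabral [4] analyze repeated competition with switching costs. The idea that competition for incumbency offsets lock-in comes from that literature, and our two-operator recursion is of the kind used there. Backward induction in sequential auctions, and the inefficiency it can cause, are studied in [5]–[7]. The dynamic pivot mechanism [8] is efficient, but it is not a sequence of stand-alone auctions. Dixit [9] showed that a single decision maker with a small sunk cost should use an inaction band of width of order $\lambda^{1/3}$. Depreciating licenses were proposed as an alternative to fixed terms in [10], [11]. We know of no earlier result that determines the equilibrium inaction band as a function of lease duration, or the duration that is optimal as a consequence. Our proofs borrow a translation argument from Frankel and Pauzner [12] and a rotation argument from Kindler and O'Donnell [13].

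In Section II, we derive the equilibrium. Our first contribution is an exact description of it when $N=M+1$: the market acts like a planner whose discount factor per lease is $N$ (Theorem 2).

In Section III-B, we treat any fixed market with $N>M$ as $\lambda\to0$. We find the optimal duration and its loss to leading order among leases longer than $\lambda^{1-\varepsilon}$ (Theorem 4). This is the main contribution.

In Section III-C, we remove the lower limit on $T$ for a duopoly. We also prove that, as leases become very short, the market does no better than a permanent assignment (Theorem 6). Section IV gives a closed-form approximation of the optimal duration and a comparison with depreciating licenses.

## II. Problem Formulation

### A. System Model

There are $M\ge1$ identical channels and $N>M$ operators, each of which can hold one channel. While it holds a channel, operator $k$ earns revenue at rate $X_k(t)$. The $X_k$ are independent stationary Ornstein–Uhlenbeck processes with means $\mu_k$, variances $\sigma_k^2>0$ and autocorrelations $e^{-|t|/\tau_k}$. Sampling them at integer times gives the processes of [1]. As there, revenue measures spectrum utilization.

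Epoch $c=0,\dots,C-1$ is the interval $[cT,(c+1)T)$. At its start, all operators observe $x^c=X(cT)$. Given $x^c=x$, the expected revenue of operator $k$ from the lease is

$$y_k(x)=\mu_kT+\tau_k(1-e^{-T/\tau_k})(x_k-\mu_k).$$

The letters $A$ and $H$ denote sets of $M$ operators. The holders in epoch $c$ are $A_c$, and $A_{-1}$ is arbitrary. Each operator in $A_c\setminus A_{c-1}$ pays the takeover cost $\lambda>0$. This cost replaces the entry thresholds of [1], and all operators take part in every auction. The net revenue of an epoch with old holders $H$ and new holders $A$ is

$$R(x,H,A)=\sum_{k\in A}y_k(x)-\lambda|A\setminus H|.$$

The *welfare* $W$ and the *loss* $L$ are

$$W=\frac1{CT}\,\mathbb E\sum_{c}R(x^c,A_{c-1},A_c),\qquad L=U_0-W,$$

where $U_0=\mathbb E\max_A\sum_{k\in A}X_k(0)$ is the utilization under free, continuous reallocation. We write $W(T,\lambda)$ and $L(T,\lambda)$ for limit points of the equilibrium values as $C\to\infty$. All results hold for every choice of limit point.

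The letter $K$ denotes a large constant that depends only on the market $(N,M,\mu_k,\sigma_k,\tau_k)$ and may change between occurrences. Table I lists other notation.

**TABLE I: Notation**

| Symbol | Meaning |
|---|---|
| $Z$, $\varphi$ | A standard normal variable and its density |
| $[v]_\lambda$ | The number $v$ clipped to $[-\lambda,\lambda]$ |
| $\beta$ | $M+1$ |
| $s_{ij}$ | $(2\sigma_i^2/\tau_i+2\sigma_j^2/\tau_j)^{1/2}$, the volatility of $X_i-X_j$ |
| $p_k$ | The density of $X_k(0)$ |

### B. The Auction and Its Equilibrium

With takeover costs, an operator cares who else wins. We therefore use the standard truthful auction for such preferences, the Vickrey–Clarke–Groves (VCG) auction. Each operator $k$ reports a value $b_k(A)$ for every winner set. The regulator chooses a set $A$ that maximizes the total report, using a fixed tie-breaking rule. Operator $k$ pays

$$\max_{A'\not\ni k}\sum_{l\ne k}b_l(A')-\sum_{l\neq k}b_l(A).$$

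For $N=2$ this is the ordinary second price auction.

Operators maximize expected total profit. By *the equilibrium* we mean the subgame perfect equilibrium obtained by backward induction, with each operator using its dominant, truthful report in each auction. Without takeover costs, it would give the channels to the $M$ operators with the highest expected revenue.

Let $V_k^c(x,H)$ be the equilibrium profit of operator $k$ from epoch $c$ onward, with $V_k^C=0$. Put

$$Q_k^c(x,A)=\mathbb E[V_k^{c+1}(x^{c+1},A)\mid x^c=x].$$

### C. Properties of the Equilibrium

**Proposition 1.** *We have $V_k^c=S^c-S^c_{-k}$, where*

$$S^c(x,H)=\max_A\Big\{R(x,H,A)+\sum_lQ_l^c(x,A)\Big\},\tag{1}$$

$$S^c_{-k}(x,H)=\max_{A\not\ni k}\Big\{R(x,H,A)+\sum_{l\ne k}Q_l^c(x,A)\Big\}.\tag{2}$$

*The winner set attains (1). Moreover:*

*(P1) $|V_k^c(x,H)-V_k^c(x,H')|\le2\lambda|H\setminus H'|$.*

*(P2) If $y_i(x)-y_j(x)>(2N+1)\lambda$, then no maximizer in (1), or in (2) with $k\neq i$, contains $j$ but not $i$.*

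**Theorem 2.** *If $N=M+1$, then among all nonanticipating allocation rules the equilibrium allocation maximizes*

$$\mathbb E\sum_{c}N^{c}\,R(x^c,A_{c-1},A_c).$$

*This holds for any Markov revenue process with finite expected revenues.*

*Proof:* Both results are proved in Appendix A. ∎

In such a market, a lease of length $T$ acts as a negative interest rate $-(\ln N)/T$. A planner can postpone a takeover to see whether a challenger's lead lasts. The market treats a postponed takeover as $N$ times more expensive, so it has little reason to wait.

## III. Stackelberg Game Formulation and Solution

### A. The Regulator's Objective

The regulator first chooses $T$ to minimize $L(T,\lambda)$, and the operators then play the equilibrium. We will express the loss through a scalar equation. For $\eta>0$, define

$$(F\zeta)(u)=\eta u+\beta\,\mathbb E\big([\zeta(u+Z)]_1\big).\tag{3}$$

Proposition 3 below shows that $F$ has a unique nondecreasing fixed point $\zeta_\eta$. Let $h(\eta)$ solve $\zeta_\eta(h(\eta))=1$. This number will be the half-width of the equilibrium inaction band.

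Next we define the costs of a band of half-width $h$. Let $w$ be a two-sided standard Brownian motion with $w(0)=u$. Let $\chi_n$ be the sign of $w(m)$ at the largest integer $m\le n$ with $|w(m)|>h$. Put

$$f(h)=\int_{\mathbb R}\mathbb E\int_0^1(-\chi_0w(t))^+\,dt\,du,\qquad g(h)=\int_{\mathbb R}\mathbb P(\chi_0\ne\chi_{-1})\,du.\tag{4}$$

The function $f$ measures misallocation and $g$ counts takeovers.

**Proposition 3.** *The fixed point $\zeta_\eta$ exists, is unique among nondecreasing functions, and is odd and strictly increasing. The function $h(\eta)$ is continuous, and*

$$0<h(\eta)\le\min\{\sqrt{2/\pi},\,5/\beta\}\quad\text{for every }\eta>0.\tag{5}$$

*The functions $f$ and $g$ are continuous on $[0,1]$, and*

$$\tfrac14\le f(h)\le\tfrac14+h^2,\qquad 2\,\mathbb E(Z-2h)^+\le g(h)\le\sqrt{2/\pi}.\tag{6}$$

*Proof:* See Appendix B. ∎

The density of a tie between operators $i$ and $j$ for the last channel is

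$$\omega_{ij}=\int p_i(v)p_j(v)\,\mathbb P\big(\text{exactly }M-1\text{ of the other }X_k(0)\text{ exceed }v\big)\,dv.$$

With $h_{ij}=h(s_{ij}T^{3/2}/\lambda)$, define

$$\Psi(T,\lambda)=\sum_{i<j}\omega_{ij}\Big(s_{ij}^2\,T\,f(h_{ij})+\frac{\lambda s_{ij}}{\sqrt T}\,g(h_{ij})\Big),\qquad\psi(\theta)=\Psi(\theta,1).\tag{7}$$

Then $\Psi(\theta\lambda^{2/3},\lambda)=\lambda^{2/3}\psi(\theta)$. By Proposition 3, $\psi$ is continuous and tends to infinity as $\theta\to0$ or $\theta\to\infty$.

### B. Solution: Heterogeneous Market

**Theorem 4.** *Fix any market with $N>M$ and any $\varepsilon\in(0,1/3)$. The following hold as $\lambda\to0$.*

*(a) $L(T,\lambda)\ge(1-o(1))\Psi(T,\lambda)$, uniformly for $\lambda^{1-\varepsilon}\le T\le\lambda^{\varepsilon}$.*

*(b) $L(\theta\lambda^{2/3},\lambda)=(1+o(1))\lambda^{2/3}\psi(\theta)$, uniformly for $\theta$ in compact subsets of $(0,\infty)$.*

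*(c) The optimal loss satisfies*

$$\inf_{T\ge\lambda^{1-\varepsilon}}L(T,\lambda)=(1+o(1))\,\lambda^{2/3}\min_\theta\psi(\theta).$$

*Durations $T_\lambda\ge\lambda^{1-\varepsilon}$ attain this value up to a factor $1+o(1)$ if and only if the distance from $T_\lambda/\lambda^{2/3}$ to the set of minimizers of $\psi$ tends to zero.*

*(d) Every allocation rule has long-run loss at least $\lambda^{2/3}/K$, even if it knows the future and may reallocate at any time.*

*Proof:* See Appendix D. ∎

The main step is to describe the equilibrium near a tie for the last channel. Fix operators $i,j$ and a set $I$ of $M-1$ others, and call the remaining operators *outsiders*. Put

$$H_i=I\cup\{i\},\qquad H_j=I\cup\{j\},\qquad u(x)=\frac{x_i-x_j}{s_{ij}\sqrt T}.$$

For $0<r<1$, let $G(r)$ be the set of states with $|x|_\infty\le1/r$ in which the members of $I$ are at least $r$ above both $x_i$ and $x_j$, and the outsiders are at least $r$ below both.

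**Proposition 5.** *Fix $r$ and $\varepsilon\in(0,1/3)$. There is $\xi=\xi(\lambda)\to0$ such that the following holds for small $\lambda$, whenever $\lambda^{1-\varepsilon}\le T\le\lambda^\varepsilon$, $c\le C-1/T$ and $x^c\in G(r)$. The set $A_c$ is $H_i$ or $H_j$. If $A_{c-1}$ is also one of these sets, then*

$$A_c=\begin{cases}H_i,&u(x^c)>h_{ij}+\xi,\\A_{c-1},&|u(x^c)|<h_{ij}-\xi,\\H_j,&u(x^c)<-h_{ij}-\xi.\end{cases}$$

*Proof:* See Appendix C. ∎

Intuitively, a challenger takes over once its lead exceeds $h_{ij}s_{ij}\sqrt T$. By (5), this is less than the standard deviation of the change in the lead during one lease, even when $\lambda$ is far larger than the revenue at stake in that lease. The band therefore shrinks with $T$, and takeovers occur at a rate of order $T^{-1/2}$. The regulator can restore a band of the planner's order $\lambda^{1/3}$ by choosing $\sqrt T$ of that order.

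### C. Solution: Duopoly with Arbitrarily Short Leases

For $N=2$ and $M=1$, we also allow a *renewal credit* $b\ge0$. The incumbent's bid is raised by $b$ before the comparison, and the winner pays the lowest bid with which it would have won.

**Theorem 6.** *In a duopoly, if $T\le1/K$ and $\lambda+b\le1/T$, then*

$$W\le\max(\mu_1,\mu_2)+\frac{K\sqrt{T\ln(1/T)}}{\lambda},\qquad L\ge\frac1K\min\Big\{1,\frac{\lambda}{\sqrt{T\ln(1/T)}}\Big\}$$

*in the limit $C\to\infty$. In particular, for $b=0$, Theorem 4(c) holds with $T$ ranging over all positive durations.*

*Proof:* See Appendix E. ∎

A permanent assignment achieves $\max(\mu_1,\mu_2)$. Hence, for fixed $\lambda$ and $b$, very frequent auctions capture none of the net gain from reallocation. A planner using the same leases keeps a gain bounded away from zero. For example, it can review the allocation about once per unit of time, and lend the channel to the operator with the lower mean for one review period whenever the expected gain exceeds $2\lambda$.

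## IV. Implications for License Design

### A. Optimal Trends

Let $\bar s=\sum\omega_{ij}s_{ij}^2\big/\sum\omega_{ij}s_{ij}$.

**Corollary 7.** *For any minimizer $\theta^*$ of $\psi$, the asymptotically optimal duration $\theta^*\lambda^{2/3}$ is within an absolute constant factor of*

$$T_0=\Big(\frac{8\lambda^2}{\pi\bar s^2}\Big)^{1/3}.$$

*The factor is $1+O(M^{-1/2})$, uniformly over markets.*

*Proof:* Let $\psi_0$ be $\psi$ with $f$ replaced by $1/4$ and $g$ by $\sqrt{2/\pi}$. It is minimized at $\theta_0=T_0/\lambda^{2/3}$, and

$$\psi_0(t\theta_0)/\psi_0(\theta_0)=(t+2t^{-1/2})/3.$$

By (5) and (6), the ratio $\psi/\psi_0$ lies between positive absolute constants and equals $1+O(1/M)$. Now use $\psi(\theta^*)\le\psi(\theta_0)$. ∎

If the operators share $\sigma$ and $\tau$, then $T_0=(2/\pi)^{1/3}(\lambda/\sigma)^{2/3}\tau^{1/3}$. Up to the constant, this is a weighted geometric mean of two times. One is $\lambda/\sigma$, the time that a lead of one standard deviation needs to repay a takeover. The other is the correlation time of demand. In this case $T_0$ does not depend on the mean revenues or on the number of operators.

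### B. Comparison with a Depreciating License

Frequent opportunities to reallocate need not be harmful under other rules. Let $M=1$ and consider the license of [11]. In each epoch the holder names a real price $p$ and pays the regulator $\gamma Tp$, where $0\le\gamma T<1$. The other operators may then buy at $p$, in a fixed order. We solve this game by backward induction and resolve indifference in the holder's favor.

**Proposition 8.** *Let $M=1$ and $\bar X=\mathbb E[\max_kX_k(0)-\min_kX_k(0)]$. For every $N$ and $\lambda$, equilibrium welfare under this license is within $\gamma(\lambda+\bar XT)/(1-\gamma T)$ of that of the best nonanticipating rule with the same epochs.*

*Proof:* See Appendix F. ∎

The bound tends to $\gamma\lambda$ as $T\to0$. Thus, under our information assumption, a slowly depreciating license avoids the failure in Theorem 6.

## V. Conclusion

Sunk takeover costs and forward-looking bidding are enough to make lease duration matter. For small costs, the best duration in the range we analyzed follows a cube-root law, and its loss has the smallest order that any allocation rule can achieve.

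Three questions remain open: (a) For $N\ge3$, we have not analyzed leases shorter than $\lambda^{1-\varepsilon}$. (b) For $N\ge3$, our results concern VCG auctions and not auctions restricted to one bid per operator. (c) Persistent private information would add signaling, which our model excludes.

## Appendix A: Proofs of Proposition 1 and Theorem 2

Suppose that play after epoch $c$ depends on the past only through $(x^{c+1},A_c)$. Then operator $k$ values the winner set $A$ at

$$\mathbf 1\{k\in A\}\big(y_k(x)-\lambda\mathbf 1\{k\notin H\}\big)+Q_k^c(x,A).$$

Reporting these values is dominant in a VCG auction, and the payment rule gives the profit $S^c-S^c_{-k}$. Play in epoch $c$ then depends only on $(x,H)$, which continues the induction.

For every $A$, the numbers $|A\setminus H|$ and $|A\setminus H'|$ differ by at most $|H\setminus H'|$. Applying this to (1) and (2) gives (P1). Replacing $j$ by $i$ in a set adds at most $\lambda$ to the takeover cost. By (P1), it lowers the total continuation value by at most $2N\lambda$. This gives (P2).

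Now let $N=M+1$. Define $J^C=0$ and

$$J^c(x,H)=\max_A\big\{R(x,H,A)+N\,\mathbb E[J^{c+1}(x^{c+1},A)\mid x^c=x]\big\}.$$

This is the Bellman equation for the objective in Theorem 2. Assume that $\sum_kV_k^{c+1}-NJ^{c+1}$ does not depend on the holder set. Then (1) has the same maximizers as this equation, and $S^c-J^c$ does not depend on $H$.

In (2) there is only one feasible set, and its takeover cost is $\lambda\mathbf 1\{k\in H\}$. These costs sum over $k$ to $M\lambda$ for every $H$. Hence $\sum_kS^c_{-k}$ does not depend on $H$. Since $\sum_kV_k^c=NS^c-\sum_kS^c_{-k}$, the assumption also holds at $c$. ∎

## Appendix B: Proof of Proposition 3

Let $\mathcal Z$ be the set of functions with $|\zeta(u)-\eta u|\le\beta$ whose difference quotients lie in $[\eta,\eta+\beta]$. The Gaussian average of a function bounded by $1$ has derivative at most $\mathbb E|Z|<1$ in absolute value. Hence $F$ maps every nondecreasing function into $\mathcal Z$.

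Suppose that $\zeta\in\mathcal Z$ and $\tilde\zeta\le\zeta(\cdot+\xi)$, where $\xi\ge e/\eta\ge0$. Then

$$F\tilde\zeta(u)+e\le F\zeta(u+\xi)-(\eta\xi-e)\le F\zeta(u+\xi'),\qquad \xi'-\frac e\eta=\frac\beta{\eta+\beta}\Big(\xi-\frac e\eta\Big).\tag{8}$$

The second inequality uses the Lipschitz constant $\eta+\beta$ of $F\zeta$. The analogous lower bound holds for shifts in the other direction.

Define the distance between $\zeta,\tilde\zeta\in\mathcal Z$ as the least $\xi$ with $\zeta(\cdot-\xi)\le\tilde\zeta\le\zeta(\cdot+\xi)$. This metric is equivalent to the uniform metric, so it is complete. By (8) with $e=0$, the map $F$ is a contraction. This gives existence and uniqueness. The function $-\zeta_\eta(-u)$ is also a fixed point, so $\zeta_\eta$ is odd. Uniqueness and the Arzelà–Ascoli theorem give continuity in $\eta$.

Write $h=h(\eta)$. Differentiating the fixed point equation gives

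$$\zeta_\eta'(u)=\eta+\beta\int_{-h}^h\varphi(v-u)\zeta_\eta'(v)\,dv.$$

Divide by $\zeta_\eta'(u)$, integrate over $[-h,h]$, and symmetrize using $t+1/t\ge2$. We obtain

$$\frac1\beta\ge\frac1{2h}\int_{-h}^h\!\int_{-h}^h\varphi(v-u)\,du\,dv\ge\max\Big\{1-\frac{\mathbb E|Z|}{2h},\;2h\varphi(2h)\Big\}.$$

Since $\beta\ge2$, the first bound gives $h\le\sqrt{2/\pi}$. Then $\varphi(2h)>1/10$, and the second gives $h\le5/\beta$.

For (6), use $(-\chi_0w)^+=(|w|-\chi_0w)/2$ and the independence of $\chi_0$ from future increments. These give

$$f(h)=f(0)+\int_{-h}^h|u|\,\mathbb P(\chi_0\ne\operatorname{sign}u)\,du,\qquad f(0)=\int_0^1\frac t2\,dt=\frac14.$$

A change from $\chi_{-1}=-1$ to $\chi_0=1$ occurs if $u>h$ and $w(-1)<-h$. It can occur only if $u>h$ and $w(-1)\le h$. Integrating over $u$ and doubling gives the bounds on $g$.

For fixed $h$ and almost every $u$, the signs $\chi_{-1},\chi_0$ almost surely depend on finitely many values $w(m)$, none equal to $\pm h$. For $h\le1$, the integrands in (4) have uniform Gaussian tails in $u$. Dominated convergence gives continuity. ∎

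## Appendix C: Proof of Proposition 5

Here constants may also depend on $r$ and $\varepsilon$. A quantity is *negligible* if it is $O(\lambda^p)$ for every $p$. Put $\eta=s_{ij}T^{3/2}/\lambda$ and

$$d_k^c(x)=V_k^c(x,H_i)-V_k^c(x,H_j),\qquad e_k^c(x)=\mathbb E[d_k^{c+1}(x^{c+1})\mid x^c=x],$$

$$z^c=y_i-y_j+\sum_ke_k^c.$$

By (P1), $|d_k^c|$ and $|e_k^c|$ are at most $2\lambda$. On bounded sets, $y_k=Tx_k+O(T^2)$.

*Step 1: the local recursion.* Since $\lambda/T\to0$, (P2) restricts the maximizers on $G(r/4)$ as follows.

- In $S^c$, and in $S^c_{-l}$ for an outsider $l$, the maximizer is $H_i$ or $H_j$.
- In $S^c_{-i}$ it is $H_j$, and in $S^c_{-j}$ it is $H_i$.
- In $S^c_{-k}$ for $k\in I$, it is $(I\setminus\{k\})\cup\{i,j\}$.

Starting from $H_i$ or $H_j$, the auction therefore selects $H_i$ if $z^c>\lambda$, selects $H_j$ if $z^c<-\lambda$, and keeps the holders if $|z^c|<\lambda$. Also,

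$$S^c(x,H_i)-S^c(x,H_j)=\max(z^c,-\lambda)-\max(z^c-\lambda,0)=[z^c]_\lambda.$$

The corresponding difference of $S^c_{-k}$ is $-\lambda$ for $k=i$, is $\lambda$ for $k=j$, and is $0$ for $k\in I$. For an outsider $l$ it is $[z^c-e_l^c]_\lambda$. Hence, on $G(r/4)$,

$$\sum_{k\in I\cup\{i,j\}}d_k^c=\beta[z^c]_\lambda,\qquad d_l^c=[z^c]_\lambda-[z^c-e_l^c]_\lambda.\tag{9}$$

*Step 2: outsiders have negligible effect.* By (9), $|d_l^c|\le|e_l^c|$ on $G(r/4)$. If $|y_i-y_j|>(2N+1)\lambda$, the two clipped terms coincide. Thus, within $G(r/4)$, $d_l^c$ vanishes outside a strip $|x_i-x_j|\le K\lambda^\varepsilon$.

Iterate these two facts for $n$ epochs. They bound $|d_l^c(x)|$ by $2\lambda$ times the probability that, during those epochs, the state either leaves $G(r/4)$ or remains in the strip.

Take $\lceil\lambda^{-\varepsilon/4}\rceil$ blocks of $\lceil\lambda^{3\varepsilon/4}/T\rceil$ epochs each. Over one block, $x_i-x_j$ has conditional standard deviation at least $\lambda^{3\varepsilon/8}/K$. It therefore ends the block in the strip with conditional probability at most $1/2$. The total time is $O(\lambda^{\varepsilon/2})$, so the probability of leaving $G(r/4)$ from $G(r/2)$ is negligible. Hence $d_l^c$ is negligible on $G(r/2)$ whenever at least half a unit of time remains.

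*Step 3: comparison with the fixed point.* Let $\delta=\sqrt T\lambda^{-\varepsilon/8}$. From a bounded state $x$, the next state $x'$ is within $\delta$ of $x$ except with negligible probability. The law of $u(x')$ is within $O(\sqrt T)$ of that of $u(x)+Z$ in total variation. Finally,

$$(y_i-y_j)/\lambda=\eta u(x)+O(\eta\sqrt T).$$

Suppose that the $\delta$-neighborhood of $x$ lies in $G(r/2)$ and that $z^{c+1}/\lambda\le\zeta_\eta(u+\xi)$ on it. By (9) and Step 2,

$$z^c(x)/\lambda\le F\big(\zeta_\eta(\cdot+\xi)\big)(u(x))+e,\qquad e=K(1+\eta)\sqrt T.$$

If $\xi\ge e/\eta$, then (8) bounds the right side by $\zeta_\eta(u(x)+\xi')$.

Apply this implication $n=\lceil(1+\beta/\eta)\lambda^{-\varepsilon/8}\rceil$ times. Begin at epoch $c+n$ on the $n\delta$-neighborhood of $G(r)$, and shrink the neighborhood by $\delta$ at each step. The required space and time are available because

$$nT\le n\delta=O\big((\sqrt T+\lambda/T)\lambda^{-\varepsilon/4}\big)\to0.$$

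By (P1), the initial bound holds with $\xi=(e+2N+\beta)/\eta$. The final shift is at most

$$\frac e\eta+\frac{2N+\beta}{\eta}\exp(-\lambda^{-\varepsilon/8}).$$

This tends to zero uniformly, since $e/\eta=O(\sqrt T+\lambda/T)$ and $1/\eta=O(\lambda^{-1/2})$. The lower comparison is symmetric. Thus

$$\zeta_\eta(u-o(1))\le z^c/\lambda\le\zeta_\eta(u+o(1))\quad\text{on }G(r).$$

Together with the selection rule in Step 1, this proves the proposition. ∎

## Appendix D: Proof of Theorem 4

The loss is the average over $c$ of $\mathbb E(\ell_c+\ell_c')$, where

$$\ell_c=\frac1T\int_{cT}^{(c+1)T}\Big(\max_A\sum_{k\in A}X_k(t)-\sum_{k\in A_c}X_k(t)\Big)dt,\qquad\ell'_c=\frac\lambda T|A_c\setminus A_{c-1}|.$$

Both terms are nonnegative. As $C\to\infty$, only epochs with $1/T\le c\le C-1/T$ matter.

*Part (a).* Take any sequence of such $(\lambda,T,C,c)$ with $\lambda\to0$ and $\lambda^{1-\varepsilon}\le T\le\lambda^\varepsilon$. Pass to a subsequence on which each $h_{ij}$ converges to some $\bar h_{ij}\in[0,1]$. It suffices to prove the estimate along this subsequence.

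Partition the values $x$ of $x^c$ according to the set $I$ of the $M-1$ largest coordinates and the pair $\{i,j\}$ ranked next. In each part, use the coordinates $u=u(x)$ and $v=(x_k)_{k\ne i}$. The density of $(u,v)$, divided by $s_{ij}\sqrt T$, converges to $p_i(x_j)\prod_{k\ne i}p_k(x_k)$.

For almost every fixed $(u,v)$ there are two cases. If the coordinates of $v$ above $x_j$ are not exactly those in $I$, then $x$ eventually lies outside this part. Otherwise $x$ eventually lies in $G(r)$ for some $r>0$.

In the second case, condition on $x^c=x$. Since $X$ is reversible, the process $u(X(cT+tT))$ converges in law to $w(t)$ on bounded intervals of positive and negative $t$. On such an interval, $X$ stays in $G(r/2)$ with probability tending to one.

Apply Proposition 5 to epochs $c-m,\dots,c$, and then let $m\to\infty$. The limiting walk almost surely avoids $\pm\bar h_{ij}$ and lies outside the band at some negative time. Identify $H_i,H_j$ with $+1,-1$. Then $(A_{c-1},A_c)$ converges jointly with the path to $(\chi_{-1},\chi_0)$, defined with half-width $\bar h_{ij}$. Consequently,

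$$\frac{\ell_c}{s_{ij}\sqrt T}\Rightarrow\int_0^1(-\chi_0w(t))^+dt,\qquad\frac T\lambda\ell'_c\Rightarrow\mathbf 1\{\chi_0\ne\chi_{-1}\}.$$

Integrate over $(u,v)$ and sum over $I$ and $\{i,j\}$. Fatou's lemma gives

$$\liminf\frac{\mathbb E\ell_c}T\ge\sum_{i<j}\omega_{ij}s_{ij}^2f(\bar h_{ij}),\qquad\liminf\frac{\sqrt T\,\mathbb E\ell'_c}\lambda\ge\sum_{i<j}\omega_{ij}s_{ij}g(\bar h_{ij}).\tag{10}$$

Since $f$ and $g$ are continuous and positive, this proves (a).

*Part (b).* Now $\lambda/T=O(\sqrt T)$, and constants may depend on the compact range of $\theta$. Put

$$\Delta=\sqrt T(1+|x|)+\sup_{|t|\le T}|X(cT+t)-x|.$$

Both $y_k(x^c)/T$ and $y_k(x^{c-1})/T$ are within $K\Delta$ of $x_k$. Let $A$ be $A_c$ or $A_{c-1}$. By (P2), $x_k-x_l\le K\Delta$ whenever $k\notin A$ and $l\in A$.

It follows that $\ell_c+\ell'_c\le K\Delta$ always. It also follows that $\ell_c+\ell_c'=0$ when the gap $s_{ij}\sqrt T|u|$ between ranks $M$ and $M+1$ exceeds $K\Delta$. Since $\mathbb E[\Delta^3\mid x]\le KT^{3/2}(1+|x|)^3$, the rescaled losses are conditionally uniformly integrable, and

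$$\mathbb E[\ell_c+\ell'_c\mid x]\le K\sqrt T\,\frac{(1+|x|)^3}{1+u^2}.$$

The product of $(1+|x|)^3$ and the density of $x$ is at most $K\exp(-|v|^2/K)$. Dominated convergence therefore turns both parts of (10) into limits with equality.

*Part (d).* Let $t\le t_0$, where $t_0<1$ is a small market constant, and fix $I,i,j$. For an interval of length $t$, consider the event on which:

- the members of $I$ stay at least $1$ above both $X_i$ and $X_j$, and the outsiders stay at least $1$ below both;
- $X_i-X_j\ge\sqrt t$ throughout the second quarter of the interval;
- $X_i-X_j\le-\sqrt t$ throughout the last quarter.

With probability at least $\sqrt t/K$, the initial state lies in a fixed bounded set, has $|x_i-x_j|\le\sqrt t$, and meets the first condition with margin $2$. From such a state, Brownian scaling shows that the event has probability at least $1/K$. On the event, every fixed holder set forgoes revenue at least $t^{3/2}/4$.

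Take $t=\lambda^{2/3}$. On the event, any rule either pays $\lambda$ or forgoes at least $\lambda/4$. Summing over consecutive intervals gives a loss of at least $\lambda/(K\sqrt t)=\lambda^{2/3}/K$.

*Part (c).* Apply the same event with $t=\min(T,t_0)$ to disjoint intervals inside each epoch. This gives $L(T,\lambda)\ge\min(T,t_0)/K$. Hence $L/\lambda^{2/3}\to\infty$ uniformly for $T\ge\lambda^\varepsilon$. The claim now follows from (a), (b), and the fact that $\psi$ is continuous and diverges at both ends of $(0,\infty)$. ∎

## Appendix E: Proof of Theorem 6

With a credit $b$, the operators' payoffs are those of the game with no credit and takeover cost $\kappa=\lambda+b$. In a duopoly, the identity (9) holds at every state. Thus $z^{C-1}=y_1-y_2$ and

$$z^c(x)=y_1(x)-y_2(x)+2\,\mathbb E\big([z^{c+1}(x^{c+1})]_\kappa\mid x^c=x\big).$$

The sign of $z^c$ determines the winner if $|z^c|>\kappa$, and the incumbent wins if $|z^c|<\kappa$.

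*Step 1: incumbency is quickly forgotten.* Let $a=e^{-T/\tau_1}\ge3/4$ and $\alpha=\tau_1(1-a)$. By induction, $D^c=\partial z^c/\partial x_1$ satisfies $D^c\ge\alpha$ and

$$D^c(x)=\alpha+2a\,\mathbb E\big(\mathbf 1\{|z^{c+1}|<\kappa\}D^{c+1}\mid x^c=x\big).$$

In particular, ties have probability zero. Differentiating the Gaussian kernel instead gives

$$D^c\le\alpha+\frac{2\kappa}{\sigma_1\sqrt{1-a^2}}\le K\alpha T^{-5/2}.$$

Iterating the recursion for $D^c$ now yields

$$\mathbb P\big(|z^{c+1}|,\dots,|z^{c+n}|<\kappa\mid x^c\big)\le KT^{-5/2}(2a)^{-n}\le T^4\tag{11}$$

for $n=\lceil K\ln(1/T)\rceil$ and $c+n<C$. We take $T$ small enough that $nT\le1$.

*Step 2: forgetting forces takeovers.* Let $Y_c$ indicate that operator 1 holds the channel, and let $v_c=\operatorname{Var}Y_c$. Let $\tilde Y$ be the indicator dictated by the last epoch among $c+n+1,\dots,c+2n$ with $|z|>\kappa$, or $0$ if there is none. By (11), $\mathbb P(\tilde Y\ne Y_{c+2n})\le T^4$.

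Put $q(x)=\mathbb P(\tilde Y=1\mid x^{c+n}=x)$, $p=\mathbb E\tilde Y$ and $\bar q=\mathbb E[q(x^{c+n})\mid x^c]$. Since $Y_c$ is known in epoch $c$, the Markov property gives

$$\mathbb P(\tilde Y\ne Y_c)\ge\mathbb E\,\bar q(1-\bar q).$$

Standardize the coordinates of $x$. Let $m$ be the least positive integer for which $\vartheta=\pi/(2m)$ satisfies $\cos\vartheta\ge\exp(-2nT/\max_k\tau_k)$. Then $m\le K/\sqrt{nT}$. For independent standard Gaussian vectors $\Gamma,\Gamma'$, put

$$q_k=q(\Gamma\cos k\vartheta+\Gamma'\sin k\vartheta),\qquad k=0,\dots,m.$$

In terms of the Hermite coefficients $\hat q_\nu$ of $q$,

$$\mathbb E\bar q^2=\sum_\nu\hat q_\nu^2\,e^{-2nT(\nu_1/\tau_1+\nu_2/\tau_2)}\le\sum_\nu\hat q_\nu^2(\cos\vartheta)^{\nu_1+\nu_2}=\mathbb E\,q_kq_{k+1}.$$

Any numbers $t_1,t_2,t_3\in[0,1]$ satisfy $t_1(1-t_3)\le t_1(1-t_2)+t_2(1-t_3)$. Since $q_0$ and $q_m$ are independent, the rotation argument of [13] gives

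$$p(1-p)=\mathbb E\,q_0(1-q_m)\le\sum_{k<m}\mathbb E\,q_k(1-q_{k+1})\le m\,\mathbb E\,\bar q(1-\bar q).$$

Therefore

$$\mathbb P(Y_c\ne Y_{c+2n})\ge\sqrt{nT}\,v_{c+2n}/K-2T^4.$$

Pass to a subsequence of horizons along which the average of $v_c$ converges to some $\bar v$. Each takeover lies in at most $2n$ of the windows $(c,c+2n]$. The long-run number of takeovers per unit of time is thus at least

$$\frac{\bar v}{K\sqrt{nT}}-T^3.\tag{12}$$

*Step 3: welfare.* Let $\sigma^2=\sigma_1^2+\sigma_2^2$. By the Cauchy–Schwarz inequality, the expected revenue rate in epoch $c$ is at most $\max_k\mu_k+\sigma\sqrt{v_c}$. With (12), this gives

$$W-\max_k\mu_k\le\sigma\sqrt{\bar v}-\frac{\lambda\bar v}{K\sqrt{nT}}+\lambda T^3\le\frac{K\sqrt{nT}}\lambda.$$

The last step maximizes over $\bar v$ and uses $\lambda\le1/T$.

Let $U_1=U_0-\max_k\mu_k>0$. If $\sigma\sqrt{\bar v}\le U_1/2$, forgone revenue alone gives $L\ge U_1/2$. Otherwise, (12) shows that takeover costs alone give $L\ge\lambda/(K\sqrt{nT})$. This proves both bounds.

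Finally, let $b=0$ and $T\le\lambda^{1-\varepsilon}$, with $\lambda$ small. The second bound is then at least $\lambda^{(1+\varepsilon)/2}/(K\sqrt{\ln(1/\lambda)})$. This has larger order than $\lambda^{2/3}$ because $\varepsilon<1/3$, so these durations are not optimal. ∎

## Appendix F: Proof of Proposition 8

Put $t=\gamma T$, and let $V^c(x,k)$ be the profit of holder $k$ from epoch $c$ onward. Assume inductively that an operator entering epoch $c+1$ without the channel has continuation profit zero. Holding the channel in epoch $c$ is then worth

$$b_k^c=y_k+\mathbb E[V^{c+1}(x^{c+1},k)\mid x^c]$$

to operator $k$. The most that a rival will pay is $B_k^c=\max_{l\ne k}b_l^c-\lambda$.

A price $p<B_k^c$ earns the holder $(1-t)p$, and a price $p>B_k^c$ earns it $b_k^c-tp$. The holder therefore names $B_k^c$. Its rivals again earn zero, and

$$V^c(x,k)=\max_l\big\{b_l^c-\lambda\mathbf 1\{l\ne k\}\big\}-tB_k^c.$$

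This is the Bellman equation for net revenue minus the charges $tB_k^c$. Let $\operatorname{sp}$ denote the range of a quantity over $k$. The equilibrium thus falls short of any nonanticipating rule by at most $t\sum_c\mathbb E\operatorname{sp}B^c$ in total.

We have $\operatorname{sp}B^c\le\operatorname{sp}b^c$ and $\operatorname{sp}V^c\le\lambda+t\operatorname{sp}b^c$. Jensen's inequality gives $\mathbb E\operatorname{sp}y\le\bar XT$. Hence

$$\mathbb E\operatorname{sp}b^c\le\bar XT+\lambda+t\,\mathbb E\operatorname{sp}b^{c+1},$$

so $\mathbb E\operatorname{sp}b^c\le(\lambda+\bar XT)/(1-t)$ for all $c$. Dividing the total shortfall by $CT$ completes the proof. ∎
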